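# The Price of Convexity in Plug-In Classification: Log Loss, Deflation, and Mean-Preserving Contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-in classifier fits a model for the loss of each action and then acts greedily. Foster and Krishnamurthy (2021) showed that the fitting loss matters: the logarithmic loss gives first-order (small-loss) regret, and the square loss does not. With $A$ actions, however, their guarantee requires $A$ times as many samples as that of empirical risk minimization, even though every action's loss is observed. We ask how much of this factor can be recovered by *any* convex loss, including losses that couple the actions and are redesigned after every fit. We determine the answer up to constants. For large realizable classes of size $N$ with optimal loss at most $L$, the sample complexity of reaching regret $\varepsilon$ with polynomially many fits is
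$$\Theta\Big(\frac{A\log N}{\varepsilon^2}\,\min\Big\{L+\varepsilon,\ \frac1{\log A}\Big\}\Big).$$
Thus the log loss guarantee is optimal precisely when $L+\varepsilon=O(1/\log A)$. Above this threshold, a new algorithm improves on it by a factor of up to $\log A$.

The algorithm uses perturbed least-squares fits to find and discard the directions in which noise does the most harm. The lower bound reduces oracle complexity to a question about one context: how little can a mean-preserving contraction of the true mean reveal about the observed loss?

## 1 Introduction

Optimizing directly over policies is usually intractable, so many decision-making algorithms minimize a convex loss over a class of regression functions instead. The simplest setting for this approach is cost-sensitive classification, where each example reveals the losses of all $A$ actions.

Foster and Krishnamurthy (2021) studied this setting on the way to their first-order contextual bandit algorithm. Given $n$ examples, a realizable class of size $N$, and optimal loss $L^\star$, log loss regression has regret of order
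$$\sqrt{\frac{AL^\star\log N}{n}}+\frac{A\log N}{n}.\tag{1}$$
Empirical risk minimization (ERM) over the induced policies satisfies (1) without the factor $A$. Indeed, (1) is also the average regret of their bandit algorithm, which observes only one loss per round.

Changing the loss repaired the dependence on $L^\star$, so it is natural to ask whether another change can repair the dependence on $A$. There is plenty of room to try. A loss could couple the actions, vary across examples, or be adapted to earlier fits.

**Contributions.** We determine the sample complexity of learning with an oracle that minimizes arbitrary convex losses over the class. It has two regimes.

- When the optimal loss and the target regret are $O(1/\log A)$, one log loss fit is optimal up to a constant factor. This holds even against exponentially many adaptive fits.
- Otherwise, (1) can be improved. Our algorithm, DeflateLS, has regret $O\big(\sqrt{A\log N/(n\log A)}\big)$ on every realizable instance, and this is optimal in the second regime.

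To our knowledge, this is the first regression-based guarantee for general finite classes whose sample complexity is $o(A)\cdot\log N/\varepsilon^2$ with no assumption on the noise beyond boundedness.

**Technical highlights.** The proofs rest on two ideas.

1. *Deflation.* A loss vector has Euclidean norm up to $\sqrt A$, which suggests that stabilizing a fit requires Gaussian perturbations of variance $A$. After discarding about $\sqrt{A\log A}$ directions, variance $A/\log A$ suffices. The oracle can find these directions.
2. *Mean-preserving contractions.* No convex loss prefers a random prediction to a contraction of it. If the true mean has a contraction that carries little information about the observed loss, then a small set of decoys can hide the truth from all convex losses.

**On the oracle model.** Our results concern black-box access to the class, through objectives that are additive over contexts. The lower bound applies when $\log N$ is at least a polynomial in $A/\varepsilon$. DeflateLS calls the oracle at prediction time, and its constants are large. We use it to establish the optimal rate and do not propose it as a practical method.

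### 1.1 Organization

Section 2 gives the algorithm and the main theorem, and Section 3 explains the analysis. Sections 4 and 5 cover examples and related work. Complete proofs are in Appendices A and B.

## 2 Optimal Classification with a Convex Oracle

The learner receives $n$ i.i.d. examples $(x,\ell)$, where $x$ is a context and $\ell\in[0,1]^A$. The coordinates of $\ell$ may be dependent. The learner then receives an independent test context $x$ and selects an action $\hat a$. Let $\mathcal F$ be a class of at most $N\ge2$ functions from contexts to $[0,1]^A$.

**Assumption 1 (Realizability).** The function $f^\star(x)=\mathbb E[\ell\mid x]$ belongs to $\mathcal F$.

Define
$$L^\star=\mathbb E\min_a f^\star(x)_a,\qquad \mathrm{Reg}=\mathbb E f^\star(x)_{\hat a}-L^\star .$$

**Additional notation.** Logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_w^2=\sum_aw_av_a^2$.

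### 2.1 Algorithm and Main Result

**Convex oracles.** A call consists of finitely many contexts $x_j$ and convex functions $\phi_j:[0,1]^A\to\mathbb R\cup\{+\infty\}$. The oracle returns a member of
$$\arg\min_{f\in\mathcal F}\sum_j\phi_j(f(x_j)),$$
with ties broken by a fixed ordering of $\mathcal F$ that is part of the instance. The learner has no other access to $\mathcal F$. Calls may depend arbitrarily on the sample, the test context, and earlier answers.

Let $n^\star$ be the smallest $n$ for which some learner making at most $Q\ge1$ calls has $\mathrm{Reg}\le\varepsilon$ on every realizable instance with $|\mathcal F|\le N$ and $L^\star\le L$.

**Theorem 1 (Main theorem).** *Let $A\ge512$, $\varepsilon\in(0,1/32]$, and $L\in[0,1]$, and put*
$$\bar n=\frac{A\log N}{\varepsilon^2}\min\Big\{L+\varepsilon,\frac1{\log A}\Big\}.$$

1. *If $Q\ge(A\log N/\varepsilon)^C$, then $n^\star\le C\bar n$.*
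2. *If $\log N\ge(A/\varepsilon)^C\log(2Q)$, then $n^\star\ge c\bar n$. This holds even if the context distribution is known.*

For fixed $A$ and $\varepsilon$, both conditions hold for every budget from $\mathrm{polylog}(N)$ up to a small power of $N$.

**The algorithm.** DeflateLS makes several passes over the contexts and reads each label at most once. For each context it maintains an estimate $y_i$, together with a projection $P_i$ onto the directions in which that estimate is accurate. Write $f_i=f(x_i)$.

---

**Algorithm 1: DeflateLS**

**Parameters:** $B=A/\log A$, $\ K=\lceil\log\log A\rceil$, $\ r=\lceil\sqrt{2\pi A\log A}\rceil$, $\ J=9(n+1)^2A^4$.

1. Insert the test context at a uniformly random position, obtaining $x_1,\dots,x_{n+1}$. Set $U=[n+1]$. A *pass at rate $q$* draws independent coins $b_i\sim\mathrm{Ber}(q)$ for $i\in U$. It reads $\ell_i$ only if $b_i=1$, and removes those indices from $U$ when it ends. The test index's coins are always set to $0$.

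2. In a pass at rate $1/2$, let $\hat f$ minimize $\sum_{i\in U}b_i\|f_i-\ell_i\|^2$. Set $y_i=\hat f_i$ and $P_i=I$.

3. For $k=K,\dots,1$, run a pass at rate $2^{-k}$ with $\sigma=2^k\sqrt B$. For $v=(v_j)_{j\in U}$, define
$$\mathrm{Fit}(v)=\arg\min_{f\in\mathcal F}\sum_{j\in U}\|P_j(f_j-y_j-4v_j)\|^2 .$$
For each $i\in U$ in increasing order:
   - For $J$ fresh standard Gaussian arrays $g$, compute $\tilde f=\mathrm{Fit}(z_{<i},\sigma g_i,2\sigma g_{>i})$.
   - Let $y_i'$ be the average of $\tilde f_i$. Let $\hat H_i$ be the symmetric part of the average of $\sigma P_i\tilde f_ig_i^\top$.
   - Let $P_i'$ be the orthogonal projection onto the vectors in $\mathrm{range}(P_i)$ that are orthogonal to the top $r$ eigenvectors of $\hat H_i$.
   - Set $z_i=2^kb_iP_i'(\ell_i-y_i')$.

   When the pass ends, replace each $(y_i,P_i)$ by $(y_i',P_i')$.

4. Let $S_i=\{a:(I-P_i)_{aa}>1/\log A\}$ and $w_{ia}=1/\log A+\mathbf 1\{a\in S_i\}$. In a pass at rate $1/2$, let $\hat f$ minimize $\sum_{i\in U}b_i\|f_i-\ell_i\|_{w_i}^2$.

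5. Let $\hat y_i$ equal $\hat f_i$ on the coordinates in $S_i$, and $P_iy_i+(I-P_i)\hat f_i$ on the others. At the test index, select $\arg\min_a\hat y_{ia}$.

---

Fix a constant $A_0$ such that $Kr\log A\le B$ for all $A\ge A_0$. When $A<A_0$, the algorithm stops after Step 2 and takes $\hat y_i=y_i$.

**Theorem 2 (Regret of DeflateLS).** *Under Assumption 1, for every $A\ge2$, DeflateLS makes $O(n^3A^5)$ oracle calls and satisfies*
$$\mathrm{Reg}\le C\sqrt{\frac{A\log N}{n\log A}}.$$

Every call is a matrix-weighted least-squares problem. By Theorem 1, these problems and the log loss together achieve the best rate available to any convex loss.

## 3 Overview of Analysis

### 3.1 Warmup: The Logarithmic Loss

Let $\ell_{\log}(u,y)=-y\log u-(1-y)\log(1-u)$. The following is an in-expectation form of Theorem 3 of Foster and Krishnamurthy (2021).

**Proposition 1.** *The greedy policy for a minimizer of $\sum_{i,a}\ell_{\log}(f(x_i)_a,\ell_{ia})$ satisfies*
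$$\mathrm{Reg}\le4\sqrt{AL^\star\log N/n}+4A\log N/n .$$

The proof pays a factor $A$ because all the losses in an example may move together. An incorrect function that happens to align with that movement is rewarded $A$ times for one coincidence. If the direction of movement were known, it could be projected out. But it is unknown, it varies with the context, and a context may appear only once.

### 3.2 The Upper Bound: Deflation

DeflateLS never estimates the noise distribution. It instead finds the directions to which the current fit is most sensitive. The following inequality shows that there are few of them.

**Theorem 3 (Per-round inequality).** *Let $\Phi:\mathbb R^A\to\mathbb R$ be convex and Lipschitz, let $\sigma>0$, and let $g\sim\mathcal N(0,I)$. Define*
$$\bar y=\mathbb E\nabla\Phi(\sigma g),\qquad H=\sigma\,\mathbb E[\nabla\Phi(\sigma g)g^\top].$$
*Then $H$ is symmetric and positive semidefinite. For every unit vector $e$ and every $z=se$ with $0\le s\le\sigma\sqrt{\log A}$,*
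$$\Phi(z)\le\mathbb E\Phi(2\sigma g)+\langle\bar y,z\rangle+\Big(\sqrt{2\pi A\log A}\;e^\top He-\operatorname{tr}H\Big).$$

The last term is nonpositive when $e$ is orthogonal to the top $r$ eigenvectors of $H$. We apply the inequality to the optimal value of a perturbed fit, replacing the Gaussian vectors by real residuals one at a time.

The pass with index $k$ divides the squared error in the retained directions by eight and adds $O(4^kB\log N)$. The discarded space has small dimension, so only a few coordinates overlap substantially with it. Step 4 estimates those coordinates directly.

### 3.3 The Lower Bound: Contractions

Consider one context, with a random mean vector $h$ and an observed loss $\ell$. Call $h'$ a *contraction of $h$ given $\ell$* if
$$\mathbb E[\phi(h')\mid\ell]\le\mathbb E[\phi(h)\mid\ell]\quad\text{for every convex }\phi:[0,1]^A\to\mathbb R .$$

**Theorem 4 (Contraction principle).** *Let $h,\ell,h'$ be finitely supported random vectors in $[0,1]^A$ such that:*

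- *$\mathbb E[\ell\mid h]=h$;*
- *$\mathbb P(h_a\ge\min_{a'}h_{a'}+\Delta)\ge1/2$ for every action $a$, where $\Delta>0$;*
- *$h'$ is a contraction of $h$ given $\ell$, and the mutual information satisfies $I(h';\ell)\le\kappa$.*

*Let $p\le\min\{\kappa,1/2\}$ be a positive lower bound on the masses of all atoms of $(h,\ell)$ and of $h'$. Suppose that $n\kappa\le(\log N)/1536$ and $\log N\ge p^{-C}\log(2Q)$. Then every learner making at most $Q$ calls has $\mathrm{Reg}>\Delta/4$ on some realizable instance with $|\mathcal F|\le N$ and $L^\star\le16\,\mathbb E\min_ah_a$.*

The choice $h'=h$ gives the usual information-theoretic threshold $\log N/I(h;\ell)$. A contraction can be far less informative.

**Proposition 2.** *Let $A\ge512$, $m\in(0,1/4]$, and $\alpha\in\{1,\frac12,\frac14,\dots\}$. There is a triple as in Theorem 4 with*
$$\Delta=\frac{\alpha m}2,\qquad \mathbb E\min_ah_a\le\frac32m(1-\alpha),\qquad \kappa=C\Big(\frac{\Delta^2}{Am}+\frac{\Delta^2\log A}{A}\Big),$$
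*and $p\ge(\Delta/A)^C$.*

The two terms of $\kappa$ explain the two regimes. In the construction, observing $\ell$ shifts the mean of $h$ slightly toward $\ell$. The contraction concentrates this shift into a spike of constant height, which occurs with probability of order $\Delta^2/A$. Specifying the spike's direction costs $O(\log A)$ nats. This gives the second term, which DeflateLS matches.

Concentrating the shift also raises the baseline loss $m$ slightly, and hiding that change costs $O(\Delta^2/(Am))$. This is the order of the triangular discrimination per action created by a gap $\Delta$ at level $m$, which is the quantity that log loss regression controls. The two terms cross at $m=1/\log A$.

## 4 Examples

**Example 1 (Reweighted regression).** The lower bound covers square, logarithmic, Huber, and quantile regression, with arbitrary data-dependent nonnegative weights and synthetic labels. It also covers boosting, cross-fitting, and any aggregation of the resulting fits.

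**Example 2 (Decision-aware surrogates).** The structured hinge loss, the softmax loss on the scores $-f(x)$, and SPO+ (Elmachtoub and Grigas, 2022) couple the actions but are convex in $f(x)$. None of them improves the worst-case rate (1) in the small-loss regime.

**Example 3 (A perfect policy).** Let $L=0$ and $\varepsilon\le\min\{1/32,1/\log A\}$. One ERM call learns from $O(\log N/\varepsilon)$ examples. Under the budget in Theorem 1(2), a convex-oracle learner needs $\Omega(A\log N/\varepsilon)$.

## 5 Related Work

**Losses for plug-in classification.** The closest work is Foster and Krishnamurthy (2021). They prove (1) and remove the factor $A$ for multiclass classification. Our rare spikes build on the rare high-variance context in their counterexample to least squares. Wang, Kallus, and Sun (2024) compare square, logarithmic, and likelihood losses, and their classification guarantees all carry the factor $A$. For feedback on several actions, Zhang et al. (2023) note that the regression error depends on the scale of the loss. Yin, Qin, and Zhang (2026) show that weighting the log loss improves first-order reductions for semi-bandits. These works do not optimize over all convex losses.

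**Limits of convex surrogates.** Ramaswamy and Agarwal (2016), Osokin, Bach, and Lacoste-Julien (2017), and Frongillo and Waggoner (2021) study the dimension and calibration of surrogates. Ben-David et al. (2012) prove approximation lower bounds for agnostic halfspaces. Our model is well specified, and the cost of convexity appears in the sample size.

**Oracle complexity.** Hazan and Koren (2016) prove lower bounds for online learning with optimization oracles, and Wu (2026) treats realizable transductive online learning. We follow the standard strategy of planting a function that the oracle rarely returns. Our decoys are a random codebook in the sense of rate-distortion theory (Shannon, 1959), chosen to be an $\epsilon$-net (Haussler and Welzl, 1987).

**Perturbation methods.** Replacing simulated future noise by real observations comes from work on random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin, Shamir, and Sridharan, 2012). Abernethy et al. (2014) analyze Gaussian perturbations through the Hessian of a smoothed potential. We add the deflation step. Its geometric motivation is Sudakov's inequality, which implies that a set of bounded Gaussian width lies within $O(1/\sqrt{\log r})$ of an $r$-dimensional subspace.

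## 6 Discussion

Relative to the guarantee for ERM, convexity multiplies the sample complexity by a factor of order $A/(1+(L+\varepsilon)\log A)$. Several questions remain. Our lower bound does not cover small classes, nonconvex scalar losses, or convex objectives that couple different contexts. It would also be interesting to know whether the contraction principle is tight for other sets of loss vectors, such as those arising in combinatorial optimization.

## A Proofs for the Upper Bounds

We repeatedly use the following consequence of Jensen's inequality:
$$\mathbb Ee^{Z_f}\le1\ \text{ for all }f\in\mathcal F\quad\Longrightarrow\quad\mathbb E\max_fZ_f\le\log N.\tag{2}$$

### A.1 Proof of Proposition 1

This is the standard likelihood argument. Let $D_f(x)=\sum_a\big(\sqrt{f(x)_a}-\sqrt{f^\star(x)_a}\big)^2$, and let $X_a$ be the excess log loss of $f$ over $f^\star$ on action $a$. Suppressing $x$, the weighted AM–GM inequality gives
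$$\mathbb E[e^{-X_a/2}\mid x]\le\sqrt{f_af^\star_a}+\sqrt{(1-f_a)(1-f_a^\star)}\le1-\tfrac12\big(\sqrt{f_a}-\sqrt{f^\star_a}\big)^2.$$
By convexity, $\mathbb E\exp(-\sum_aX_a/(2A))\le\exp(-\mathbb E_xD_f(x)/(2A))$. The minimizer $\hat f$ has nonpositive empirical excess loss, so (2) gives $\mathbb ED_{\hat f}(x)\le2A\log N/n$.

If $a$ minimizes $\hat f(x)$ and $a^\star$ minimizes $f^\star(x)$, then $\sqrt{f^\star_a}-\sqrt{f^\star_{a^\star}}\le\sqrt{2D_{\hat f}}$. Hence $f_a^\star-f^\star_{a^\star}\le2\sqrt{2f^\star_{a^\star}D_{\hat f}}+2D_{\hat f}$. Take expectations and apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2

We first analyze an *ideal run* on $n+1$ labeled examples, in which no coin is forced to zero. Given the contexts and all earlier passes, the labels with indices in $U$ are independent with means $f_i^\star$.

Steps 2 and 4 use the following lemma, proved in Section A.4.

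**Lemma 1.** *Fix nonnegative weights with $\sum_aw_{ia}\le W$. In a pass at rate $1/2$, the weighted least-squares fit satisfies $\mathbb E\sum_{i\in U}\|\hat f_i-f_i^\star\|_{w_i}^2\le8W\log N$.*

**One deflation pass.** Condition on the state at the start of a pass in Step 3. Define
$$\mathrm{Err}=\sum_{i\in U}\|P_i(y_i-f_i^\star)\|^2,\qquad \mathrm{Err}'=\sum_{i\in U}\|P'_i(y'_i-f_i^\star)\|^2 .$$
We claim that
$$\mathbb E\,\mathrm{Err}'\le\tfrac18\mathrm{Err}+18\sigma^2\log N.\tag{3}$$
Completing the square shows that $\mathrm{Fit}(v)$ attains the maximum in
$$\Psi(v)=\max_{f\in\mathcal F}\sum_{j\in U}\Big(\langle v_j,P_j(f_j-y_j)\rangle-\tfrac18\|P_j(f_j-y_j)\|^2\Big).$$
Let $\Phi_i(z)=\mathbb E_g\Psi(z_{<i},z,2\sigma g_{>i})$, which is convex and Lipschitz. A maximizer supplies a subgradient, so the quantities in Theorem 3 are
$$\bar y=P_i(\mathbb E_g\tilde f_i-y_i),\qquad H_i=\sigma\,\mathbb E_g[P_i\tilde f_ig_i^\top].$$
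For a unit vector $e\in\mathrm{range}(P_i')$, Weyl's inequality gives
$$e^\top H_ie\le\lambda_{r+1}(H_i)+2\|\hat H_i-H_i\|\le\frac{\operatorname{tr}H_i}r+2\|\hat H_i-H_i\|.$$
Moreover, $z_i\in\mathrm{range}(P_i')\subseteq\mathrm{range}(P_i)$ and $\|z_i\|\le2^k\sqrt A=\sigma\sqrt{\log A}$. Theorem 3 therefore gives
$$\Phi_i(z_i)\le\mathbb E_g\Phi_i(2\sigma g)+\langle z_i,y_i'-y_i\rangle+\delta_i,\tag{4}$$
where
$$\delta_i=\sigma\sqrt{\log A}\,\|y_i'-\mathbb E_g\tilde f_i\|+2r\|\hat H_i-H_i\|.$$
The two sampling errors have expectations at most $\sqrt{A/J}$ and $\sigma A/\sqrt J$, respectively. Since $r\le A$, we get $\mathbb E\delta_i\le3\sigma A^2/\sqrt J=\sigma/(n+1)$.

Summing (4) over $i\in U$ telescopes to
$$\Psi(z)\le\mathbb E_g\Psi(2\sigma g)+\sum_i\langle z_i,y_i'-y_i\rangle+\sum_i\delta_i .$$
Evaluating the objective of $\Psi(z)$ at $f^\star$ and rearranging yields
$$\sum_i\langle z_i,f_i^\star-y_i'\rangle\le\tfrac18\mathrm{Err}+\mathbb E_g\Psi(2\sigma g)+\sum_i\delta_i.$$
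The pair $(y_i',P_i')$ is computed without $b_i$ or $\ell_i$. The conditional mean of $z_i$ is therefore $P_i'(f_i^\star-y_i')$, and the left side has expectation $\mathbb E\,\mathrm{Err}'$.

For each $f$, the objective in $\Psi(2\sigma g)$ has law $\mathcal N(-D/8,4\sigma^2D)$ for some $D\ge0$. Dividing by $16\sigma^2$ and applying (2) gives $\mathbb E_g\Psi(2\sigma g)\le16\sigma^2\log N$. Finally, $\sum_i\mathbb E\delta_i\le\sigma\le2\sigma^2\log N$. This proves (3).

**Combining the passes.** After Step 2, Lemma 1 gives $\mathbb E\,\mathrm{Err}\le8A\log N$. Removing indices from $U$ can only decrease the error. Iterating (3) and using $8^{-K}\le1/\log A$, we find that after Step 3,
$$\mathbb E\,\mathrm{Err}\le8^{-K}\cdot8A\log N+18B\log N\sum_{k\ge1}8^{1-k}4^k\le152B\log N.$$

**Recovering the coordinates.** Since $\operatorname{tr}(I-P_i)\le Kr$, we have $|S_i|\le Kr\log A\le B$. Lemma 1 thus applies to Step 4 with $W=2B$. For $a\notin S_i$ and any vector $v$,
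$$((I-P_i)v)_a^2\le(I-P_i)_{aa}\|v\|^2\le\|v\|_{w_i}^2 .$$
For $a\in S_i$ we have $v_a^2\le\|v\|_{w_i}^2$. It follows that
$$\|\hat y_i-f_i^\star\|_\infty^2\le2\|P_i(y_i-f_i^\star)\|^2+2\|\hat f_i-f_i^\star\|_{w_i}^2.$$
The expected sum over the surviving indices is at most $336B\log N$. If $A<A_0$, Step 2 already gives the bound $8A\log N\le CB\log N$.

**Wrapping up.** Draw all coins in advance and choose an independent uniform index $i$. It survives with probability at least $\frac14\prod_{k\ge1}(1-2^{-k})\ge\frac1{16}$, independently of the examples. Conditioned on its survival, the ideal run has the law of the actual run with test index $i$. Thus in the actual run,
$$\mathbb E\|\hat y_i-f_i^\star\|_\infty^2\le CB\log N/n.$$
The greedy action has regret at most $2\|\hat y_i-f^\star_i\|_\infty$, and Jensen's inequality gives the stated bound. The number of calls is at most $2+K(n+1)J$. ∎

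### A.3 Proof of Theorem 3

Gaussian integration by parts gives $H=\mathbb E[\Phi(\sigma g)(gg^\top-I)]$, so $H$ is symmetric. By convexity,
$$\operatorname{tr}H=\mathbb E\langle\nabla\Phi(\sigma g),\sigma g\rangle\le\mathbb E\Phi(2\sigma g)-\mathbb E\Phi(\sigma g).\tag{5}$$
Write $g=\gamma e+g_\perp$ with $g_\perp$ orthogonal to $e$, and put $\psi(u)=\mathbb E\Phi(\sigma ue+\sigma g_\perp)$. This function is convex and Lipschitz. Let $\psi'$ be its right derivative, let $\omega=d\psi'$ be the associated finite nonnegative measure, and let $\varphi$ be the standard normal density. Then
$$\mathbb E\psi'(\gamma)=\sigma\langle\bar y,e\rangle,\qquad e^\top He=\mathbb E[\gamma\psi'(\gamma)]=\int\varphi\,d\omega\ge0.$$
Set $t=\sqrt{\log A}$. Since $\mathbb P(\gamma<u)/\varphi(u)$ is increasing in $u$,
$$\psi'(t)-\mathbb E\psi'(\gamma)=\int\big(\mathbf 1\{u\le t\}-\mathbb P(\gamma\ge u)\big)\,\omega(du)\le\int_{u\le t}\mathbb P(\gamma<u)\,\omega(du)\le\frac{e^\top He}{\varphi(t)}.$$
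Using $0\le s/\sigma\le t$, convexity, and Jensen's inequality,
$$\Phi(se)\le\psi(s/\sigma)\le\psi(0)+\frac s\sigma\psi'(t)\le\mathbb E\Phi(\sigma g)+s\langle\bar y,e\rangle+\frac t{\varphi(t)}e^\top He.$$
Finally, $t/\varphi(t)=\sqrt{2\pi A\log A}$. Combining this with (5) proves the theorem. ∎

### A.4 Proofs for Supporting Lemmas

**Proof of Lemma 1.** Fix $f$ and let $d_i=\|f_i-f_i^\star\|_{w_i}^2\le W$. The excess loss on example $i$ is
$$X_i=d_i-2\sum_aw_{ia}(f_{ia}-f_{ia}^\star)(\ell_{ia}-f_{ia}^\star).$$
It has mean $d_i$ and, by Cauchy–Schwarz, lies in an interval of length at most $2\sqrt{Wd_i}$. Hoeffding's lemma gives $\mathbb Ee^{-X_i/W}\le e^{-d_i/(2W)}$. Therefore
$$\mathbb Ee^{-b_iX_i/W}\le\tfrac12+\tfrac12e^{-d_i/(2W)}\le e^{-d_i/(8W)}.$$
Apply (2) to $Z_f=\sum_i(d_i/8-b_iX_i)/W$, and use that $\sum_ib_iX_i\le0$ for $f=\hat f$. ∎

## B Proofs for the Main Theorem and the Lower Bound

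### B.1 Proof of Theorem 1

Part 1 follows from Proposition 1 when $L+\varepsilon\le1/\log A$, and from Theorem 2 otherwise.

For part 2, apply Proposition 2 with $m=8\varepsilon/\alpha$, so that $\Delta=4\varepsilon$. If $L\le384\varepsilon$, take $\alpha=1$. Otherwise, choose the power of two $\alpha<1$ for which $m\in(L/48,L/24]$. In both cases,
$$c(L+\varepsilon)\le m\le\tfrac14,\qquad16\,\mathbb E\min_ah_a\le24m(1-\alpha)\le L.$$
Also $\kappa\le C\frac{\varepsilon^2}A\big(\frac1{L+\varepsilon}+\log A\big)$ and $p\ge(\varepsilon/A)^C$. Theorem 4 now gives $\mathrm{Reg}>\varepsilon$ whenever $n\le c\bar n$. ∎

### B.2 Proof of Theorem 4

**Preliminaries.** Let $\mathsf P_\emptyset$ be the law of $h$. Let $\mathsf P_\ell$ and $\mathsf R_\ell$ be the laws of $h$ and $h'$ given $\ell$. Define
$$\nu=(1-p)\,\mathrm{Law}(h')+p\,\mathsf P_\emptyset,\qquad V=\operatorname{supp}\nu,\qquad\eta=p^2 .$$
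Every atom of $\nu$, $\mathsf P_\emptyset$, or $\mathsf P_\ell$ has mass at least $\eta$. Put $\kappa_\emptyset=0$ and $\kappa_\ell=\mathrm{KL}(\mathsf R_\ell\|\nu)$. Then $\mathbb E\kappa_\ell\le\kappa+2p\le3\kappa$.

Let $o$ denote either $\emptyset$ or a value of $\ell$. For every real-valued concave $u$,
$$\mathbb E_{\mathsf P_o}u\le\log\mathbb E_\nu e^u+\kappa_o.\tag{6}$$
For $o=\ell$, this follows from $\mathbb E_{\mathsf P_\ell}u\le\mathbb E_{\mathsf R_\ell}u$ and the Gibbs variational inequality. For $o=\emptyset$, averaging over $\ell$ gives $\mathbb E_{\mathsf P_\emptyset}u\le\mathbb E_\nu u$, and Jensen's inequality applies.

The next lemma, proved in Section B.4, strengthens (6) to an exponential moment bound.

**Lemma 2.** *Let $\lambda=\eta^5/4$. For every real-valued concave $u$ and every $o$,*
$$\lambda^{-1}\log\mathbb E_{\mathsf P_o}e^{\lambda u}\le\log\mathbb E_\nu e^u+2\kappa_o.$$

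**Construction.** Let contexts be uniform on $[M]$, where $M=8(n+1)^2$, and put $\Lambda=\frac14\log N$. Call a subset of $V^M$ a *halfspace* if it has the form $\{f:\sum_xu_x(f(x))\ge t\}$ for some real functions $u_x$ and some $t$.

Halfspaces have VC dimension at most $M|V|+1$. By Sauer's lemma, their number is at most
$$(|V|^M+1)^{M|V|+1}\le\exp(2M^2|V|^2).$$
A fixed halfspace of $\nu^M$-measure at least $e^{-2\Lambda}=N^{-1/2}$ is missed by $N-1$ independent draws from $\nu^M$ with probability at most $e^{-\sqrt N/2}$. We have $|V|\le p^{-2}$ and $n\le\log N/p$, so the assumption on $N$ gives $\sqrt N>4M^2|V|^2$. Hence there is a set $G\subseteq V^M$ of at most $N-1$ *decoys* that meets every such halfspace. Fix this set.

Draw the values $f^\star(x)$ independently from $\mathsf P_\emptyset$. At context $x$, draw losses from the law of $\ell$ given $h=f^\star(x)$. Let $\mathcal F=G\cup\{f^\star\}$, with $G$ listed first in a fixed order. This instance is realizable.

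**Good event.** Let $\mathcal E$ be the event that the training and test contexts are all distinct and that $\sum_{i\le n}\kappa_{\ell_i}\le\Lambda/8$. A union bound and Markov's inequality give
$$\mathbb P(\mathcal E^c)\le\frac{(n+1)^2}{2M}+\frac{24n\kappa}\Lambda\le\frac18.$$
Condition on a sample and test context in $\mathcal E$, and on the learner's randomness. The values $f^\star(x)$ remain independent. Their laws are $\mathsf P_{\ell_i}$ at the training contexts and $\mathsf P_\emptyset$ elsewhere.

**A single call.** Fix a call. Merge the losses at each context, and write the negative of its objective as $T(f)=\sum_xu_x(f(x))$, with each $u_x$ concave. We claim that
$$\mathbb P\big(T(f^\star)>\max_GT\big)\le e^{-\lambda\Lambda/4}.\tag{7}$$

We first reduce to finite $u_x$. If some $u_x$ is identically $-\infty$ on $V$, the event in (7) is empty. Otherwise, replace $u_x$ by
$$y\mapsto\max_w\Big\{\sum_vw_vu_x(v)-t\Big\|y-\sum_vw_vv\Big\|\Big\},$$
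where $w$ ranges over distributions on the points of $V$ at which $u_x$ is finite. This function is finite and concave, and it converges to $u_x$ on $V$ as $t\to\infty$. For large $t$, it therefore preserves every strict inequality among the finitely many values of $T$.

If the maximizers of $T$ over $V^M$ have $\nu^M$-measure at least $e^{-2\Lambda}$, then $G$ contains one of them and (7) is immediate. Otherwise, consider the product measures $\nu_\theta\propto e^{\theta T}\nu^M$. Their KL divergence from $\nu^M$ is continuous in $\theta$, starts at zero, and has a limit greater than $2\Lambda$. Choose $\theta>0$ so that it equals $\Lambda$, and write
$$Z(f)=\log\frac{d\nu_\theta}{d\nu^M}(f)=\sum_xs_x(f(x)),\qquad s_x=\theta u_x-\log\mathbb E_\nu e^{\theta u_x}.$$
On $V$ we have $s_x\le\log(1/\eta)$. Also $\mathbb E_{\nu_\theta}e^{-s_x}=1$ and $\mathbb E_{\nu_\theta}Z=\Lambda$. The elementary inequality $s^2\le(2+\max\{s,0\})(s-1+e^{-s})$ thus gives
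$$\operatorname{Var}_{\nu_\theta}(Z)\le(2+\log(1/\eta))\Lambda\le\Lambda^2/8.$$
By Chebyshev's inequality, $\nu_\theta(|Z-\Lambda|\le\Lambda/2)\ge1/2$. Changing measure,
$$\nu^M(Z\ge\Lambda/2)\ge\tfrac12e^{-3\Lambda/2}\ge e^{-2\Lambda}.$$
Some decoy therefore has $Z\ge\Lambda/2$. On the other hand, Lemma 2 and independence give
$$\mathbb P\big(Z(f^\star)>\Lambda/2\big)\le\exp\Big(-\frac{\lambda\Lambda}2+2\lambda\sum_i\kappa_{\ell_i}\Big)\le e^{-\lambda\Lambda/4}.$$
Since $Z$ is a strictly increasing function of $T$, this proves (7).

**Wrapping up.** Run the learner with the oracle for $G$ alone. Under our conditioning, its calls and its final action are fixed. The actual run agrees with this one unless the event in (7) occurs for one of those calls. By the assumption on $N$, this has probability at most $Qe^{-\lambda\Lambda/4}\le1/8$.

The test context is unobserved, so the fixed action is $\Delta$-suboptimal with probability at least $1/2$. Unconditionally, the actual action is therefore $\Delta$-suboptimal with probability at least $\frac78\cdot\frac38=\frac{21}{64}$.

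Markov's inequality gives $\mathbb P(L^\star>16\,\mathbb E\min_ah_a)\le1/16$. Hence, for some realization of $f^\star$ with $L^\star\le16\,\mathbb E\min_ah_a$, the action is $\Delta$-suboptimal with probability at least $17/64>1/4$. ∎

### B.3 Proof of Proposition 2

**Construction.** Let $d\ge128$ be the largest power of two with $4d\le A$. Define an affine map $\iota:[-1,1]^{2d}\to[0,1]^A$ whose first $4d$ coordinates are the numbers $(1\pm z_a)/2$, and whose remaining coordinates repeat the first. Put
$$\mu=\frac{\alpha^2}d,\qquad\beta=\frac{2\mu}{1-2\mu}\le\frac1{63},\qquad\rho=4\beta,\qquad s=\beta m^2(1+3\rho).$$
Draw the following independently:

- A pair $\xi=(\xi^1,\xi^2)$ of independent vectors, each uniform on the rows of a $d\times d$ Hadamard matrix and their negatives. Each has mean zero and identity covariance.
- A uniform block index $j\in\{1,2\}$.
- A *type* $(\theta,\tau)$, with probabilities proportional to the weights below.

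| Type | Ordinary | Doubled | Aligned spike | Opposed spike |
|---|---|---|---|---|
| $(\theta,\tau)$ | $(m,0)$ | $(2m,0)$ | $(1,\frac12)$ | $(1,-\frac12)$ |
| Weight | $1-\rho$ | $\rho$ | $3s$ | $s$ |

Define $z=(z^1,z^2)$ as follows. For each $a\in[d]$ and each sign, block $j$ equals $\pm\alpha e_a$ with probability $(1\pm\alpha\xi^j_a)/(2d)$. The other block equals $\tau\xi^{3-j}$. Finally, draw $b\sim\mathrm{Ber}(\theta)$ and set
$$h=\theta\,\iota(z),\qquad\ell=b\,\iota(\xi).$$
Note that $m\le\mathbb P(b=1)=\mathbb E\theta\le3m$.

**Realizability.** Condition on $\theta$ and $j$. The pairs $(\xi^1,z^1)$ and $(\xi^2,z^2)$ are then independent.

Given $z^j$, the vector $\xi^j$ has density $1+\langle z^j,\xi^j\rangle$ with respect to its prior, so its mean is $z^j$. For the other block, if $\theta=1$, then $\xi^{3-j}=\pm2z^{3-j}$ with odds $3:1$, so its mean is $z^{3-j}$. If $\theta\ne1$, both that mean and $z^{3-j}$ are zero. Hence $\mathbb E[\ell\mid\theta,j,z]=h$.

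**Gap and optimal loss.** Given $\theta$, the vector $z$ is symmetric and satisfies $\|z\|_\infty\ge\alpha$. Each coordinate of $h$ is thus at least $\theta/2$ with probability at least $1/2$, while $\min_ah_a\le\theta(1-\alpha)/2$. This gives the claims about $\Delta$ and $\mathbb E\min_ah_a$.

**The contraction.** The loss $\ell$ determines $b$, and it determines $\xi$ when $b=1$. We contract the conditional law of $h$ in three steps.

*Step 1: average within each type.* Given $b=0$, the type is ordinary or doubled, and the conditional mean of $h$ is $\theta\iota(0)$. Given $b=1$ and $\xi$, we use $\mathbb E[z^j\mid\xi,j]=\mu\xi^j$ to see that the conditional mean for each type is
$$\theta\,\iota\big(\tfrac12(\mu+\tau)\xi\big).$$
This is a linear function of the pair $(\theta,\theta(\mu+\tau))$. The four types now have weights $m(1-\rho)$, $2m\rho$, $3s$, and $s$.

*Step 2: cancel the dependence on $\xi$.* Suppose $b=1$. Merge each of the first two types, with weight $w$ and level $\theta$, with weight $\beta\theta w$ taken from the opposed spike. This uses exactly $\beta m^2(1+3\rho)=s$ in total. The second coordinate of each merged pair vanishes, because
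$$\theta\mu+\beta\theta(\mu-\tfrac12)=0.$$
The merged point is $\theta^+\iota(0)$, where
$$\theta^+=\frac{(1+\beta)\theta}{1+\beta\theta}\in[\theta,(1+\beta)\theta].$$
The aligned spike is left as it is.

*Step 3: move to common levels.* Put $\theta_0=(1+\beta)m$. Apart from the aligned spike, each value of $b$ now gives a two-point law on multiples of $\iota(0)$, with one level at most $\theta_0$ and the other at least $2m$. Replace it by the law on the levels $\{\theta_0,2m\}$ with the same mean. This is a contraction, provided that the mean lies in $[\theta_0,2m]$. We verify this by computing the probability $q_b$ assigned to the level $2m$.

Given $b=0$, the doubled type has probability
$$\pi_0=\frac{\rho(1-2m)}{(1-\rho)(1-m)+\rho(1-2m)}\in[2\beta,4\beta].$$
The mean level is $m(1+\pi_0)$, so $q_0=(\pi_0-\beta)/(1-\beta)\in[\beta,4\beta]$.

Given $b=1$ and no aligned spike, the mean level is
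$$\frac{(1+\beta)m^2(1+3\rho)}{m(1+\rho)+s}\in[\theta_0,(1+8\beta)\theta_0],$$
where the lower bound uses $s\le2m\rho$. Hence $q_1\in[0,9\beta]$.

Let $h'$ have the resulting conditional law $\mathsf R_\ell$.

**Information.** Let $\zeta\le3s$ be the unconditional probability of the aligned spike. Its contracted value is uniform on $4d^2$ points. Let $\nu'$ be the mixture that gives weight $\zeta$ to this uniform law and weight $1-\zeta$ to the law of $h'$ given $b=0$.

For any reference law $\nu'$, we have $I(h';\ell)\le\mathbb E\,\mathrm{KL}(\mathsf R_\ell\|\nu')$. At a spike, the likelihood ratio is $4d^2/\mathbb P(b=1)\le4d^2/m$. Consequently,
$$I(h';\ell)\le\zeta\log\frac{4d^2}m+\log\frac1{1-\zeta}+3m\,\mathrm{KL}\big(\mathrm{Ber}(q_1)\,\|\,\mathrm{Ber}(q_0)\big).$$
The last divergence is at most $(q_1-q_0)^2/(q_0(1-q_0))\le128\beta$. Using $\zeta\le C\mu m^2$ and $m\log(1/m)\le1$, we obtain
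$$I(h';\ell)\le C\mu m(1+m\log A).$$
Since $\mu=4\Delta^2/(dm^2)$ and $d>A/8$, this is the stated bound.

**Atoms.** Every atom of $(h,\ell)$ has mass at least $\frac s2\cdot\frac12\cdot\frac1{4d^2}\cdot\frac1{4d}\cdot m$. Every atom of $h'$ has mass at least $\min\{\beta/4,\zeta/(4d^2)\}$. These quantities and $\kappa$ are all at least $(\Delta/A)^C$. ∎

### B.4 Proofs for Supporting Lemmas

**Proof of Lemma 2.** Shift $u$ so that $\max_Vu=0$. Then $\log\mathbb E_\nu e^u\ge\log\eta\ge-1/\eta$. Let $D=-\min_{\operatorname{supp}\mathsf P_o}u$ and $R=2/\eta^2$, so that $\lambda=\eta/R^2$ and $\lambda R\le1$.

*Case 1: $D\ge R$.* Here
$$\mathbb E_{\mathsf P_o}e^{\lambda u}\le1-\eta(1-e^{-\lambda R})\le1-\eta\lambda R/2.$$
The left side of the lemma is therefore at most $-\eta R/2=-1/\eta$, which suffices.

*Case 2: $D<R$.* Hoeffding's lemma, together with (6) applied to $u/2$, gives
$$\lambda^{-1}\log\mathbb E_{\mathsf P_o}e^{\lambda u}\le2\log\mathbb E_\nu e^{u/2}+2\kappa_o+\lambda D^2/8.$$
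Under $\nu$, the variable $e^{u/2}$ is at most $1$, and it takes each of the values $1$ and $e^{-D/2}$ with probability at least $\eta$. Using $1-e^{-D/2}\ge D/(2+D)\ge D/(2R)$, we get
$$\log\mathbb E_\nu e^u-2\log\mathbb E_\nu e^{u/2}\ge\operatorname{Var}_\nu(e^{u/2})\ge\frac\eta2(1-e^{-D/2})^2\ge\frac{\eta D^2}{8R^2}=\frac{\lambda D^2}8.$$
Combining the last two displays proves the lemma. ∎
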